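# Tight Bounds on the Size of Elastic Quantified Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Löding, Madhusudan and Neider learn quantified invariants of arrays and lists as quantified data automata (QDAs), and over-approximate them by elastic QDAs to reach a decidable logic. Their guarantees concern words annotated with a valuation of the quantified variables. We determine the size of their over-approximation, and the cost of making it optimal for the program configurations themselves. For $n$-state QDAs with a fixed number $k$ of quantified variables and arbitrarily many pointers, elastification has worst-case size $\Theta(2^{\sqrt{2n}})$. For $k\ge2$ and the Cartesian order lattice used in their implementation, the best elastic over-approximation on configurations has worst-case size $2^{\Theta(n/\sqrt{\log n})}$. The lower bound persists if more quantified variables are allowed. Even when the invariant is an $n$-state elastic QDA, learning from an exact teacher of strongest formulas and then elastifying gives worst-case size $2^{\Theta(n/\log n)}$. We also give tight bounds for an infinite hierarchy of other order lattices.

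## 1 Introduction

An invariant is a set of program configurations. In the framework of Garg et al. [3], a configuration is a *data word*. A quantified data automaton (QDA) reads it once for every placement of the quantified variables and outputs a formula that the selected data must satisfy. Two theorems support the framework. A QDA can be learned in time polynomial in the minimal automaton for the teacher's assignment of formulas to placements. And every QDA has a least *elastic* over-approximation, its *elastification*, which translates into decidable logics.

Both theorems treat each placement separately, whereas verification depends only on the set of data words. In this paper, we ask how far the theorems can be improved, and we answer with matching upper and lower bounds on the number of states. Throughout, $n$ is the number of states of the given QDA, the number $k$ of quantified variables is fixed, and the number of pointers is unrestricted.

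**The Cost of Elastification:** Elastification is a powerset construction, which suggests $2^n$ states. We show that, once useless states are removed, it never produces more than $2^{\sqrt{2n}+1/2}$. No construction of the same over-approximation can improve this by more than a constant factor.

**The Cost of an Exact Teacher:** The teacher implemented in [3] answers with the strongest formula that holds in its samples. That paper attributes the lack of a polynomial bound, in terms of the simplest representation of the invariant, to the teacher's inaccuracy. We show that the gap remains when the teacher knows the entire invariant. For $k\ge 2$ and the same lattice, an $n$-state *elastic* invariant can force the learned automaton to have $2^{\Omega(n/\log n)}$ states. After elastification and minimization, the worst case is $2^{\Theta(n/\log n)}$.

**The Cost of the Best Over-approximation:** Elastifying the strongest formulas of a data language $L$ gives a canonical automaton $\mathcal H(L)$, which accepts the least elastic data language containing $L$. Our main result determines its worst-case size for $L=L(\mathcal A)$. The table gives the logarithm of that size, up to constant factors.

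| Data formulas | Variables | $\mathcal A$ elastic | $\mathcal A$ arbitrary |
|---|---|---|---|
| conjunctions of $<,\le,=$ | $k\ge2$ | $n/\log n$ | $n\log\log n/\log n$ |
| also $\ne$ (the Cartesian lattice) | $k\ge2$ | $n/\log n$ | $n/\sqrt{\log n}$ |
| also disjunctions of up to $r$ disequalities | $k\ge2r$ | $n/\log n$ | $n/(\log n)^{1/(r+1)}$ |
| all Boolean order formulas | $k\ge3$ | $n$ | $n$ |

In the first three rows, the lower bound in the last column does not depend on our choice of canonical form. We give a QDA and an assertion of linear size that it implies. Some elastic over-approximation also implies the assertion, but all those that do are this large, however many quantified variables they use.

All bounds are unconditional. They concern automata, and say nothing about the shortest formula for an invariant. Nor do they exclude learners that avoid the strongest formulas.

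**Related Work:** Elastification was introduced in [3]. Garg, Madhusudan and Parlato [5] extend it to skinny trees and use it as a widening. They also consider the least automaton containing a set of configurations. Learning from data words and implications is studied in [4]. Habermehl, Iosif and Vojnar [6] decide an array logic with successor guards and conjunctions of difference constraints. We know of no earlier tight bound on the size of any elastic over-approximation.

The closest result in state complexity is that of Karhumäki and Okhotin [7]: determinizing an automaton whose words all have the same length takes $2^{\Theta(\sqrt n)}$ states over a fixed alphabet. Our first theorem is an analogue for QDAs, whose alphabets grow and whose words vary in length. The bounds on data words also require us to measure the information carried by data constraints. We use two known tools: fooling sets [2], and the solution of order constraints with disequalities through strongly connected components [8, 9].

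## 2 Overview

**Placements and Data Words:** Consider a QDA that outputs $d(y_1)\le d(y_2)$ when $y_2$ immediately follows $y_1$, and *true* otherwise. It accepts the sorted lists. An elastic automaton cannot distinguish adjacent from distant variables, so the elastification joins the two outputs and accepts every list. Yet sortedness is elastic, since we may require $d(y_1)\le d(y_2)$ whenever $y_1$ precedes $y_2$. Finding this requires combining the constraints of many placements, and $\mathcal H(L)$ does so.

**Layers:** The states of a QDA fall into layers according to the variables already read. In an elastic automaton, each new layer can at most double the total number of states. Reaching $2^m$ states therefore takes about $m$ layers, and the corresponding layers of the original automaton must be wide enough to pass on the information collected so far.

For elastification, $w$ states pass on $w$ bits. Hence $n\approx1+2+\dots+m$, which explains $\sqrt{2n}$.

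Data constraints pass on much more. The suffix of a word decides which constraints on the prefix are active. In an elastic automaton, it has $2^{\Theta(w)}$ ways to do so, and width $\log m$ suffices. In a general QDA, cells without pointers can also select one of $2^{\Theta(w^2)}$ patterns of equalities and disequalities. An elastic automaton must account for every selection at once, and width $\sqrt{\log m}$ suffices.

## 3 Quantified Data Automata

We recall the model of [3]. Logarithms are binary, and hidden constants may depend on $k$ and $r$.

Fix pointers $PV$ and quantified variables $Y=\{y_1,\dots,y_k\}$, with $k\ge1$. A *data word* is a sequence of cells, each holding a datum and a set of pointers, in which every pointer occurs once. We consider only data words with at least $k$ cells. A *placement* puts the variables of $Y$ on distinct cells. Forgetting the data leaves a *symbolic word* over $2^{PV}\times(Y\cup\{-\})$. The letter $\underline b=(\emptyset,-)$ is the *blank*. We write $\mathrm{var}(u)\subseteq PV\cup Y$ for the variables in $u$, and $u^\downarrow$ for $u$ with its blanks erased.

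A *formula lattice* is a finite set of formulas over $d(y_1),\dots,d(y_k)$, taken up to equivalence and ordered by implication. It contains *true* and *false* and is closed under conjunction. Its join is $\sqcup$. For functions into the lattice, $\sqsubseteq$ denotes pointwise implication.

A *QDA* $\mathcal A$ is a deterministic automaton over symbolic words, with a partial transition function and a formula at each state. Its output $\mathcal A(u)$ is the formula reached on $u$, or *false* if there is no run. Its language $L(\mathcal A)$ consists of the data words that satisfy the output under every placement. It is *elastic*, or an *EQDA*, if every transition on $\underline b$ is a self-loop. The language of an EQDA is closed under deleting cells without pointers: a placement on the shorter word is also one on the longer word, and erasing loops preserves the output.

As in [3], we require $\mathcal A(u)=\mathit{false}$ unless every variable occurs exactly once in $u$. We assume that automata are *trim*: every state is reachable and can reach an output other than *false*. All words leading to a state $q$ then have the same set of variables, $\mathrm{var}(q)$. The states with $\mathrm{var}(q)=Z$ form the *layer* $Z$.

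**Order Lattices:** For integer data, let $\mathcal F_r$ consist of all conjunctions of

- *order atoms* $d(y)<d(y')$, $d(y)\le d(y')$ and $d(y)=d(y')$, and
- *clauses*, which are disjunctions of at most $r$ disequalities $d(y)\ne d(y')$.

The empty clause is *false*. The lattice $\mathcal F_1$ is the Cartesian lattice over $\{=,<,\le\}$ of [3]. Let $\mathcal F_{\rm bool}$ contain all Boolean combinations of order atoms. Only the order of finitely many values matters for these lattices, so we may use rational data in proofs.

**Elastic Closure:** Let $g$ map symbolic words to formulas, with value *false* unless every variable occurs exactly once. Call a blank-free word $x$ *open* if $g(u\,\underline b\,v)\ne\mathit{false}$ for some $u,v$ with $u^\downarrow=x$. Put
$$\widehat g(u)=\bigsqcup\{g(u') : u'^\downarrow=u^\downarrow\}$$
if $u_1^\downarrow$ is open for every factorization $u=u_1\underline b\,u_2$. Otherwise put $\widehat g(u)=\mathit{false}$. The *profile* of a blank-free word $x$ is the function
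$$g_x(v)=\bigsqcup\{g(uv):u^\downarrow=x\}.$$

**Lemma 1.** *The minimal automaton for $\widehat g$ is an EQDA. We have $g\sqsubseteq\widehat g$, and $\widehat g\sqsubseteq\mathcal B$ for every EQDA $\mathcal B$ with $g\sqsubseteq\mathcal B$. Blank-free words with equal profiles lead to the same state of the minimal automaton, if to any.*

*Proof.* Take the tree of blank-free words without repeated variables, label $x$ by $\widehat g(x)$, and add a blank loop at each open word. This EQDA computes $\widehat g$, and trimming and merging equivalent states preserve elasticity. The inequality $g\sqsubseteq\widehat g$ follows from the definition.

Let $g\sqsubseteq\mathcal B$ and $\widehat g(u)\ne\mathit{false}$. Every $u'$ with $u'^\downarrow=u^\downarrow$ and $g(u')\neq\mathit{false}$ leads $\mathcal B$ to the same state as $u^\downarrow$. So $\widehat g(u)$ implies the formula at that state. Moreover, $\mathcal B$ has a loop after every open word, so $u$ leads to that state too.

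Finally, $g_x$ determines both the join defining $\widehat g(xv)$ and which extensions of $x$ are open. ∎

For $g=\mathcal A$, this is the elastification of [3, Theorem 3].

For a data language $L$, let $s_L(u)$ be the strongest formula in the lattice that holds for all placements on words of $L$ with symbolic word $u$. This is the answer of the teacher of [3, Section 7] when its sample is all of $L$. Let $\mathcal H(L)$ be the minimal automaton for $\widehat{s_L}$.

We have $L\subseteq L(\mathcal B)$ if and only if $s_L\sqsubseteq\mathcal B$. By Lemma 1, $\mathcal H(L)$ therefore accepts the least language containing $L$ among those of EQDAs with the same variables and lattice. If $L$ is itself such a language, $\mathcal H(L)$ accepts exactly $L$.

**Lemma 2.** *List the nonempty layers of an EQDA by nondecreasing number of variables. Let $N_j$ be the size of the $j$th layer and $T_j=N_1+\dots+N_j$. Then $N_1=1$, and $N_j\le T_{j-1}$ for $j\geq 2$.*

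*Proof.* Every state is reached by a blank-free word, so the first layer contains only the initial state. Every other state is entered from an earlier layer. Given the source state and the target layer, the letter is determined by the difference of their variable sets. Each earlier state thus has at most one successor in layer $j$. ∎

## 4 The Size of the Elastification

The construction of [3] maps a blank-free word $x$ to the set of states that $\mathcal A$ reaches on words $u$ with $u^\downarrow=x$. Its states are thus nonempty subsets of single layers of $\mathcal A$. This restriction and Lemma 2 determine its size.

**Theorem 1.** *Over any lattice, the powerset elastification of a trim $n$-state QDA has at most $2^{\sqrt{2n}+1/2}$ states. For each fixed $k$ and all large $n$, some QDA with at most $n$ states has an elastification whose minimal automaton has $\Omega(2^{\sqrt{2n}})$ states.*

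*Proof.* Apply Lemma 2 to the powerset automaton, and let $w_j$ be the size of the corresponding layer of $\mathcal A$. Then $N_j\le2^{w_j}-1$ and $\sum_jw_j\le n$. Put $t_j=\log T_j$ and $\delta_j=t_j-t_{j-1}\in(0,1]$.

For $T\ge1$, the function $h(\delta)=\log(1+T(2^\delta-1))$ is concave on $[0,1]$, since its derivative $T2^\delta/(T2^\delta-T+1)$ is nonincreasing. Also $h(0)=0$ and $h(1)\ge\log T$. Taking $T=T_{j-1}$ gives
$$w_j\ge\log(1+N_j)=h(\delta_j)\ge\delta_jt_{j-1}.$$
Hence $t_j^2-t_{j-1}^2=2\delta_jt_{j-1}+\delta_j^2\le2w_j+\delta_j$. Summing over $j\geq2$, the last value $t$ satisfies $t^2\le2(n-1)+t$. Thus $t\le\sqrt{2n}+1/2$.

For the lower bound, use pointers $h_1,\dots,h_k,p_1,\dots,p_{2m}$, and write $[i,j]$ for the letter $(\{p_{i+1},\dots,p_j\},-)$. For $S=\{j_1<\dots<j_s\}\subseteq\{1,\dots,m-1\}$, let
$$x_S=(\{h_1\},y_1)\cdots(\{h_k\},y_k)\,[0,j_1][j_1,j_2]\cdots[j_s,m],\qquad v_t=[m,m+t][m+t,2m].$$
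The automaton outputs *true* on each word obtained from $x_Sv_t$, with $t\in S$, by inserting one blank after the letter ending at $t$. It remembers the number $j$ of pointers $p_i$ read and, after the blank, the value $t\le j$. This takes $m^2/2+O(m)$ states.

To obtain a nonempty data language, we also output *true* for every other placement on words that begin with the cells $h_1,\dots,h_k$ and list the remaining pointers in order. These placements differ from the one above within the first $k$ letters, and they need $O(2^km)$ further states. All remaining outputs are *false*.

Now $\widehat{\mathcal A}(x_Sv_t)=\mathit{true}$ exactly when $t\in S$. The words $x_S$ with $S\ne\emptyset$ therefore reach $2^{m-1}-1$ distinct states. We can take $m=\sqrt{2n}-O(1)$. ∎

## 5 Upper Bounds on Data Words

Let $\mathcal A$ be a QDA over $\mathcal F_r$, and let $L=L(\mathcal A)$. We bound the number of profiles of $s_L$ in each layer.

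Fix $Z\subseteq PV\cup Y$. Let $Q_Z$ be the set of states of $\mathcal A$ whose pointer set is $Z\cap PV$, and call $w=|Q_Z|$ the *width* of $Z$. We consider words $uv$ containing every variable once, with $\mathrm{var}(u)=Z$. We call the occurrences of $Y$ in $uv$ *marks*, to distinguish them from the placements over which $\mathcal A$ quantifies.

Let $\tau$ be an order type of $k$ values, written as a conjunction of order atoms. An assignment of data to the cells *realizes* $(uv,\tau)$ if the resulting data word is in $L$ and the marked values have type $\tau$. The realizable types determine $s_L(uv)$.

We split this condition between $u$ and $v$.

- The *left variables* of $q\in Q_Z$ are those in $\mathrm{var}(q)\cap Y$. The others in $Y$ are its *right variables*.
- $P_u(q)$ is the set of placements of the left variables on $u$ that lead $\mathcal A$ to $q$.
- A *test* of $(v,\tau)$ is a triple $(q,\eta,\varphi)$. Here $\eta$ places the right variables of $q$ on $v$, and $\varphi$ is the resulting output when $\mathcal A$ starts in $q$.
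- We add a formal state $*$ with left variables $Z\cap Y$. The only member of $P_u(*)$ is given by the marks of $u$. Its only test consists of the marks of $v$ and the formula $\tau$.
- $j(u)$ is the largest number of variables in a partial placement on $u$ on which $\mathcal A$ has no run, or $-\infty$ if there is none.

Data realize $(uv,\tau)$ if and only if

**(a)** $j(u)+|v|<k$, and

**(b)** for every test $(q,\eta,\varphi)$ and every $\theta\in P_u(q)$, the formula $\varphi$ holds under $\theta\cup\eta$.

Indeed, (a) says that no full placement loses its run inside $u$. The tests do not depend on $u$.

### General Automata

**Lemma 3.** *The blank-free words $x$ with $\mathrm{var}(x)=Z$ have at most $2^{c(w)}$ profiles, where $c(w)=2^{O(w\log w+w^{r+1})}$.*

*Proof.* Let $d$ assign data to $u$. For each $q$ with $P_u(q)\ne\emptyset$ and each left variable $y$ of $q$, take the minimum and the maximum of $d(\theta(y))$ over $\theta\in P_u(q)$. Call these $O(w)$ numbers the *extremes*, and name each by $q$, $y$ and its kind. The *signature* of $(u,d)$ consists of:

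1. the number $j(u)$;
2. the order type of the named extremes;
3. all triples $(q,o,e)$ for which some $\theta\in P_u(q)$ has values of order type $o$, and $e$ assigns to at most $r$ left variables the names of extremes equal to their values under $\theta$.

There are $O(w^{r+1})$ possible triples, so the number of signatures is $2^{O(w\log w+w^{r+1})}$.

Suppose that $d'$ realizes $(u'v,\tau)$, and that $(u,d)$ has the same signature as the restriction of $d'$ to $u'$. We claim that $(uv,\tau)$ is realizable. By density, there is an increasing bijection $f:\mathbb Q\to\mathbb Q$ that maps the extremes of $d$ to the corresponding extremes of $d'$, and maps no other value of $d$ to a value of $d'$ on $v$. Put $f\circ d$ on $u$ and $d'$ on $v$.

Condition (a) is unchanged. For (b), take a test $(q,\eta,\varphi)$, a placement $\theta\in P_u(q)$, and a conjunct of $\varphi$.

First let the conjunct be an order atom between a left variable $y$ and a right variable. Under $d'$, it holds for both extremes named by $q$ and $y$. It therefore holds for every value between them, including $f(d(\theta(y)))$.

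Otherwise, the conjunct is a clause or an order atom within one side. Suppose that it fails. Every left variable that it compares with a right variable then has the same value as that variable. By the choice of $f$, these left values are extremes, and at most $r$ left variables are involved. Item 3 supplies $\theta'\in P_{u'}(q)$ with the same order type as $\theta$ and the same values at those variables. The conjunct then fails for $d'$ under $\theta'\cup\eta$, a contradiction.

The profile of $x$ is therefore determined by the set of signatures of all $(u,d)$ with $u^\downarrow=x$. ∎

The proof also shows that $s_L$ has finitely many residuals. It is therefore computed by a QDA, and the Angluin-style learner of [1, 3] applies to it.

### Elastic Automata

**Lemma 4.** *If $\mathcal A$ is elastic, Lemma 3 holds with $c(w)=2^{O(w)}$.*

*Proof.* The language $L$ is closed under deleting cells without pointers. So $(uv,\tau)$ is realizable for some $u$ with $u^\downarrow=x$ if and only if $(xv,\tau)$ is realizable.

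Rewrite all formulas using only $\le$ and clauses. Condition (b) is then a system of constraints on cells. Draw an edge for each $\le$ constraint. The system is unsolvable exactly when some clause has the two ends of each of its disequalities in a common strongly connected component. Indeed, cells in one component must be equal, and distinct components can be given distinct values in topological order.

The *setting* of $(v,\tau)$ is the set $\Lambda$ of triples $(q,y,y')$ such that $y,y'$ are left variables of $q$ and $d(y)\le d(y')$ occurs in a test at $q$. There are $2^{O(w)}$ settings.

For each setting, form a graph $G$ on the cells of $x$ and $O(w)$ *hubs* $(q,y)^+$ and $(q,y)^-$. For every $\theta\in P_x(q)$, it has the edges
$$\theta(y)\to\theta(y')\quad\text{for }(q,y,y')\in\Lambda,\qquad (q,y)^-\to\theta(y)\to(q,y)^+\quad\text{for left variables }y.$$

The suffix contributes further edges. For a test $(q,\eta,\varphi)$ with $P_x(q)\neq\emptyset$ and an atom $d(y)\le d(y')$ of $\varphi$, add

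- $(q,y)^+\to\eta(y')$ if only $y$ is a left variable;
- $\eta(y)\to(q,y')^-$ if only $y'$ is a left variable;
- $\eta(y)\to\eta(y')$ if neither is.

Reachability between cells in the combined graph is the same as in the constraint graph.

A *trace* of $\theta\in P_x(q)$ records $q$ and which left variables share a component of $G$. For any chosen subset of the left variables, it also assigns to each chosen $y$ a pair of hubs $(h,h')$ such that $G$ has a path from $h$ through $\theta(y)$ to $h'$. The *summary* of $x$ for $\Lambda$ consists of $j(x)$, reachability among the hubs in $G$, and the set of all traces. It has $O(w^{2k+1})$ bits.

The summary and $(v,\tau)$ determine how the hubs and the cells of $v$ are divided into components of the combined graph. A cell of $x$ belongs to a component containing a hub exactly when it lies on a path in $G$ between two hubs of that component. Any other component containing a cell of $x$ is a component of $G$. Hence $\theta$ makes a clause unsatisfiable exactly when one of its traces shows this, and the summary determines whether $(xv,\tau)$ is realizable.

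The summaries for all settings thus determine the profile, and together they have $2^{O(w)}$ bits. ∎

Define
$$W_0(n)=\frac{\log n}{\log\log n},\qquad W_r(n)=(\log n)^{1/(r+1)}\quad(r\ge1).$$

**Theorem 2.** *Fix $k$ and $r$. For an $n$-state QDA $\mathcal A$ over $\mathcal F_r$, the automaton $\mathcal H(L(\mathcal A))$ has $2^{O(n/W_r(n))}$ states. If $\mathcal A$ is elastic, it has $2^{O(n/\log n)}$ states. Over any lattice, it has at most $2^{n-1}$ states.*

*Proof.* If $s_L(u)\ne\mathit{false}$, then $\mathcal A(u)\ne\mathit{false}$. So every nonempty layer of $\mathcal H(L)$ is also a nonempty layer of $\mathcal A$. There are at most $n$ such layers, and Lemma 2 gives the last claim.

Let $W=\varepsilon W_r(n)$ in general, and $W=\varepsilon\log n$ in the elastic case. For a small constant $\varepsilon>0$ and large $n$, Lemmas 3 and 4 give $c(w)\le\sqrt n$ whenever $w<W$. By Lemma 1, each layer of width below $W$ adds at most $2^{\sqrt n}$ states.

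The widths sum to at most $2^kn$, so at most $2^kn/W$ layers have width at least $W$. By Lemma 2, each of these at most doubles the total. Hence there are at most $n\,2^{\sqrt n}\,2^{2^kn/W}$ states. ∎

## 6 Lower Bounds on Data Words

Our examples are sequences of *slots*. Slot $s$ consists of two cells, carrying the pointers $p_s$ and $p'_s$. Its *bit* is 0 if $p_s$ comes first and 1 otherwise. Its *value* is the datum in the first of these cells. A slot may be preceded by one cell without pointers, called its *flag*.

A *scanner of width $w$* reads $\ell\ge k$ slots in order, with at most $w$ memory contents. It knows the number of the current slot. It sees the bit, the flag, and the quantified variable, if any, on the value cell. At the end, it outputs a formula.

A scanner yields a QDA with $O(w\ell)$ states that rejects all words of other shapes. Besides the scanner's memory and the slot number, the QDA stores only its progress within the slot and the quantified variables read. If flags are forbidden, it has no blank transitions and is elastic. Variables that a constraint does not need can be placed on second cells, where the scanner does not see them.

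### Elastic Invariants

**Theorem 3.** *Fix $k\ge2$ and $r\ge0$. For all large $n$, some EQDA over $\mathcal F_r$ with at most $n$ states accepts a language $L$ such that both $\mathcal H(L)$ and every QDA computing $s_L$ have $2^{\Omega(n/\log n)}$ states.*

*Proof.* Forbid flags and let $w=\lceil\log n\rceil$. Take $C\le 2^w$ blocks of $w$ slots, with distinct names in $\{0,1\}^w$. Follow them by $2w$ *query* slots with bits $a_1,\dots,a_w,z_1,\dots,z_w$.

Call slot $i$ of the block named $\beta$ *active* if $a_i=\beta_i$ and either $z_i=0$ or the slot's own bit is 1. The invariant requires each active slot to have a smaller value than its cyclic successor in the block.

The scanner checks that $y_2$ is on the cyclic successor of the slot holding $y_1$. It carries $i$, $\beta_i$ and that slot's bit to the query. It outputs $d(y_1)<d(y_2)$ if the slot is active, and *true* in all other cases. Its width is $O(w)$. So we can take $C=\lfloor\varepsilon n/w^2\rfloor$, and the blocks hold $m=Cw=\Omega(n/\log n)$ bits.

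A pattern of bits admits data exactly when no block is entirely active. Under the query with $a=\beta$ and $z$ the $i$th unit vector, this holds exactly when slot $i$ of block $\beta$ has bit 0.

Put the marks on the first $k$ cells. The $2^m$ patterns of the blocks then give distinct residuals of $s_L$, at most one of which is constantly *false*. Since $L$ is closed under deleting cells without pointers, $\widehat{s_L}$ agrees with $s_L$ on blank-free words. Both automata therefore have at least $2^m-1$ states. ∎

### General Invariants

The next construction lets flags select one of $m$ indices in each half of a word. The data constraints force the two selections to agree, although the width is far below $\log m$.

Let $\rho=\max(r,1)$ and $J=[w]^\rho\times[w]$, where $[w]=\{1,\dots,w\}$. For $(\mathbf i,j)\in J$, we call the entries of $\mathbf i$ *rows* and $j$ the *label*. We need a relation $R$ on $\rho$-tuples and sets $U_\beta,V_\beta\subseteq J$, for $\beta\in[C]$, such that
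$$\mathbf i\,R\,\mathbf i'\text{ for all }(\mathbf i,j)\in U_\beta\text{ and }(\mathbf i',j)\in V_\gamma\quad\Longleftrightarrow\quad\beta=\gamma.\tag{1}$$

- For $r=0$, let $R$ be equality. Let $U_\beta=V_\beta=\{(\pi_\beta(j),j):j\in[w]\}$, for distinct functions $\pi_\beta:[w]\to[w]$. Up to $w^w$ choices are available.
- For $r\ge1$, let $R$ say that the tuples differ. Take distinct sets $U_\beta$ of size $\lfloor|J|/2\rfloor$, and let $V_\beta=J\setminus U_\beta$. The left side of (1) then says that $U_\beta\subseteq U_\gamma$. There are $2^{\Omega(w^{r+1})}$ choices.

In both cases $R$ is expressed by a formula of $\mathcal F_r$, and some $w=O(W_r(n))$ provides at least $n$ choices.

Let $I=[C]\times J$ and $m=|I|$. A word consists of $\rho+1$ header slots, a left half and a right half. For each $(\beta,\mathbf i,j)\in I$, in lexicographic order, each half has a *group* of $\rho$ consecutive slots. The $a$th slot of the group has row $i_a$. The bit and flag of a group are those of its first slot, and no other slot may be flagged. The groups of one half with the same $\beta$ form a *block*. We require:

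1. Each half has exactly one flagged group. Both have bit 1, and they have the same $J$-component. Call their blocks $\beta$ and $\gamma$.
2. Slots with equal rows have equal values, and a slot with a smaller row has a smaller value.
3. If $(\mathbf i,j)\in U_\beta$ and $(\mathbf i',j)\in V_\gamma$, then $R$ relates the values of the left group $(\beta,\mathbf i,j)$ to those of the right group $(\gamma,\mathbf i',j)$.

**Lemma 5.** *If $k\ge2\rho$, a QDA over $\mathcal F_r$ with $O(wm)$ states accepts exactly these words.*

*Proof.* The first quantified variable that the scanner sees selects one of three tasks. Until then, it remembers only whether the current block has contained a flag.

If that variable is on header slot $a$, the scanner checks condition 1, comparing only the $a$th of the $\rho+1$ coordinates in $J$. It stores that coordinate and outputs *true* or *false*.

If it is $y_1$, outside the header, the scanner stores its row. On seeing $y_2$, it determines the comparison required by condition 2.

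If it is $y_2$, outside the header, the scanner checks that $y_2,y_4,\dots,y_{2\rho}$ fill a left group and $y_1,y_3,\dots,y_{2\rho-1}$ fill a right group, in these orders. It also checks that the groups have the same label, that their blocks contain flags, and that they belong to $U_\beta$ and $V_\gamma$ respectively. If so, it outputs $R$. Membership in these sets depends only on the slot number, so it stores just the label and a constant number of bits.

In all other cases the output is *true*. Each task has width $O(w)$, and these widths add because only one task runs on each placement. ∎

Let $\psi$ assert that some index of $I$ has bit 1 in both halves. It is a quantifier-free formula with $O(m)$ comparisons of pointer positions.

**Theorem 4.** *Fix $r\ge0$ and $k\ge\max(2,2r)$. For all large $n$, there are a QDA $\mathcal A$ over $\mathcal F_r$ with at most $n$ states, and a quantifier-free assertion $\psi$ with $O(n)$ pointer comparisons, such that:*

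- *every data word accepted by $\mathcal H(L(\mathcal A))$ satisfies $\psi$;*
- *every EQDA $\mathcal B$ that accepts all of $L(\mathcal A)$, and only data words satisfying $\psi$, has $2^{\Omega(n/W_r(n))}$ states.*

*Here $\mathcal B$ may have any number of quantified variables, and its outputs may be conjunctions of arbitrary predicates on at most $k$ data values each.*

*Proof.* Take the automaton of Lemma 5 with $C=\lfloor\varepsilon n/w^{\rho+2}\rfloor$, so that $m=\Omega(n/W_r(n))$.

Under condition 2, two tuples of values are related by $R$ exactly when their tuples of rows are. By (1), condition 3 then says that $\beta=\gamma$. The two flags thus select the same index, and every word of $L(\mathcal A)$ satisfies $\psi$. A word accepted by $\mathcal H(L(\mathcal A))$ has the same arrangement of pointers as some word of $L(\mathcal A)$, so it satisfies $\psi$ too.

For $S,T\subseteq I$, let $z(S,T)$ be the word without flags whose groups with bit 1 are those in $S$ on the left and those in $T$ on the right. Each slot in a group has its row as its value. All other bits and data are 0.

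If $S\cap T\ne\emptyset$, flagging a common index gives a word of $L(\mathcal A)$. Since $\mathcal B$ is elastic, it then accepts $z(S,T)$. On the other hand, $\mathcal B$ rejects $z(S,I\setminus S)$, which violates $\psi$. In particular, $\mathcal B$ has only $O(m)$ variables, since a rejecting placement exists.

For each nonempty $S$, choose a rejecting placement on $z(S,I\setminus S)$. Its run survives the left half, because otherwise the same placement would reject $z(S,I)$. Record the state reached between the halves. If the run survives to the end, also record the variables of one violated conjunct and their values. Otherwise record no variables. There are at most $|\mathcal B|\,m^{O(k)}$ records, where $|\mathcal B|$ is the number of states.

Suppose that distinct sets $S,S'$ have the same record, and assume without loss of generality that $S\not\subseteq S'$. Combine the placement chosen for $S$, up to the middle, with the placement chosen for $S'$ after it. The common state determines which variables have been read, so this is a placement on $z(S,I\setminus S')$.

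From the middle on, its run is the one chosen for $S'$, and the recorded variables have the same values. It therefore rejects, although $S\cap(I\setminus S')\ne\emptyset$. This contradiction shows that $|\mathcal B|\ge(2^m-1)/m^{O(k)}$. ∎

In particular, the bound applies to $\mathcal B=\mathcal H(L(\mathcal A))$. By Theorem 1, the ordinary elastification of $\mathcal A$ is too small to imply $\psi$ when $n$ is large.

### Boolean Formulas

**Theorem 5.** *Fix $k\ge3$. For all large $n$, some EQDA over $\mathcal F_{\rm bool}$ with at most $n$ states accepts a language $L$ such that $\mathcal H(L)$ has $2^{\Omega(n)}$ states.*

*Proof.* Take two halves of $m$ slots each, without flags, and require the following.

- Values increase strictly within each half.
- The first slots of the two halves have equal values, and so do the last slots.
- No left value lies strictly between the values of two consecutive right slots.
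- A left slot and a right slot that both have bit 1 have different values.

A scanner of constant width with three variables checks these conditions, so we can take $m=\Omega(n)$. By the first three conditions, the $m$ left values all occur among the $m$ right values, so the halves agree slot by slot. Hence sets $S,T$ of 1-bits admit data exactly when $S\cap T=\emptyset$. As in Theorem 3, the $2^m$ left halves give distinct states. ∎

Theorems 2–5 establish every entry of the table in Section 1.

**Future Work:** Lemma 4 bounds the automaton obtained after elastification. For the automaton learned before that step, we have only the lower bound of Theorem 3, and its exact worst-case size remains open. It would also be interesting to determine the corresponding bounds for skinny trees [5], where a transition can combine several states and Lemma 2 no longer applies.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.
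2. J.-C. Birget. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43, 1992.
3. P. Garg, C. Löding, P. Madhusudan, D. Neider. Learning universally quantified invariants of linear data structures. CAV 2013. arXiv:1302.2273.
4. P. Garg, C. Löding, P. Madhusudan, D. Neider. ICE: A robust framework for learning invariants. CAV 2014.
5. P. Garg, P. Madhusudan, G. Parlato. Quantified data automata on skinny trees: an abstract domain for lists. SAS 2013. arXiv:1304.0660.
6. P. Habermehl, R. Iosif, T. Vojnar. What else is decidable about integer arrays? FoSSaCS 2008.
7. J. Karhumäki, A. Okhotin. On the determinization blowup for finite automata recognizing equal-length languages. In *Computing with New Resources*, LNCS 8808, 71–82, 2014.
8. M. Koubarakis. Dense time and temporal constraints with ≠. KR 1992.
9. P. van Beek. Reasoning about qualitative temporal information. *Artificial Intelligence* 58, 1992.
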